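# Exact Positive-Ratio Thresholds for Efficient Multiple Instance Learning with Global Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

MILEAGE (Zhang et al., 2013) classifies a bag by mixing the score of its best instance with the score of a global feature vector, expecting the first to help when few instances are positive. This paper determines how much of that help a polynomial-time method can guarantee when the global vector is the bag average. Suppose an unknown affine score is at least $-1$ on all instances, at most $1$ on negative bags, and at least $z>1$ on a fraction $\rho$ of every positive bag. For each fixed $k$, a classifier with a degree-$k$ instance score can be fitted to the data in polynomial time if $\rho\ge 2/(1+T_k(z))$, where $T_k$ is the Chebyshev polynomial. For every smaller $\rho$ the task is NP-hard. Above this threshold the averaged degree-$k$ features already suffice, so the local representation adds at most one point to the tractable range. For linear classifiers below the threshold, accuracy $1/2+\varepsilon$ is NP-hard on bags of a size depending on $\varepsilon$, provided the mixing weights are within a factor $1/\varepsilon$ of each other. With a fixed, sufficiently large bag size and a common weight, beating chance has a second threshold, $\rho=1/z^2$.

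## 1. Introduction

In Multiple Instance Learning (MIL), labels are attached to bags, and a bag is positive when one of its instances is. A learner can use the *local representation*, which keeps the instances and scores a bag by the best of them (Andrews et al., 2003). It can also use a *global representation*, such as the average of the instance features. The first matches the labeling rule but makes training non-convex. The second is convex but dilutes the evidence.

Zhang et al. (2013) observed that the choice depends on the *positive ratio*, the fraction of positive instances in a positive bag. Their method, MILEAGE, mixes the two scores with a weight for each bag and favors the local score when this ratio is low. They bound the number of steps of their bundle method, but the bound says nothing about the accuracy of its output. This leaves a natural question. How low can the positive ratio be, if an efficient method must still find a good classifier?

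This paper answers the question exactly. For linear classifiers, and for every polynomial kernel, fitting the data becomes NP-hard at the ratio where the global representation loses its guarantee. No efficient optimizer or rule for tuning the weights moves this threshold unless P = NP. The local representation does give a weaker benefit. Below the linear threshold there is a range of ratios in which, on bags of bounded size, it yields a constant advantage over guessing. We determine both ends of that range.

All results concern worst-case datasets in unrestricted dimension. The lower bounds apply to classifiers of the stated degree.

## 2. Methodology

### 2.1. Problem Statement and Notation

A dataset consists of $n$ bags $\mathbf B_{i*}=(\mathbf B_{i1},\dots,\mathbf B_{in_i})$ of rational vectors in $\mathbb R^d$, each labeled positive or negative. Instances and bags may repeat. The dataset is *balanced* if both labels occur equally often. Write $[L]=\{1,\dots,L\}$.

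Fix rational constants $z>1$ and $\rho\in(0,1]$. A dataset is **$(\rho,z)$-separated** if some affine function $s$ satisfies:

1. $s\ge-1$ on every instance;
2. $s\le1$ on every instance of a negative bag;
3. $s\ge z$ on at least a fraction $\rho$ of every positive bag.

Thus $[-1,1]$ is the range of the background scores, and $z$ measures how far the positive instances stand out. For example, scores in $[-1,1]$ with margin $\gamma$ around zero give $z=(1+3\gamma)/(1-\gamma)$ after rescaling.

A **degree-$k$ classifier** consists of a polynomial $p$ of degree at most $k$ and weights $\lambda_i\in[0,1]$. It calls bag $i$ positive when

$$f_i=\lambda_i\max_j p(\mathbf B_{ij})+(1-\lambda_i)\frac1{n_i}\sum_j p(\mathbf B_{ij})>0. \tag{1}$$

Its *accuracy* is the fraction of bags labeled correctly, and it *fits* the dataset if the accuracy is one. For $k=1$, this is the MILEAGE classifier with the bag average as global vector, the choice made in the synthetic and image experiments of (Zhang et al., 2013). For larger $k$, the average is taken in the feature space of the polynomial kernel.

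Let $T_k$ be the Chebyshev polynomial, defined by $T_k(\cos\theta)=\cos k\theta$, and set

$$\rho_k=\frac{2}{1+T_k(z)}. \tag{2}$$

In particular, $\rho_1=2/(1+z)$ and $\rho_2=1/z^2$.

### 2.2. Method

The lower bound starts from two score distributions that degree-$k$ averages cannot tell apart. They come from the classical extremal property of $T_k$.

**Lemma 1:** If $\rho<\rho_k$, there are a finite set $N\subset(-1,1)$ of rationals, a distribution $\nu_-$ on $N$, and a distribution $\nu_+$ on $S=N\cup\{z\}$, such that $\nu_+(z)>\rho$ and the first $k$ moments of $\nu_+$ and $\nu_-$ agree.

**Proof:** Take nodes $1\ge t_0>\dots>t_k\ge-1$ and put $\ell_j=\prod_{i\ne j}(z-t_i)/(t_j-t_i)$. Lagrange interpolation gives $q(z)=\sum_j\ell_jq(t_j)$ whenever $\deg q\le k$. The sign of $\ell_j$ is $(-1)^j$, and $\sum_j\ell_j=1$. With $\Lambda=\sum_j|\ell_j|$, the measures

$$\nu_-=\frac2{1+\Lambda}\sum_{j\text{ even}}\ell_j\delta_{t_j},\qquad \nu_+=\frac2{1+\Lambda}\Big(\delta_z+\sum_{j\text{ odd}}|\ell_j|\delta_{t_j}\Big)$$

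are therefore probability distributions with the same first $k$ moments. For $t_j=\cos(j\pi/k)$, taking $q=T_k$ shows that $\Lambda=T_k(z)$, so $\nu_+(z)=\rho_k$. By continuity, nearby rational nodes in $(-1,1)$ still give $\nu_+(z)>\rho$. □

The next lemma shows that a polynomial which rejects all of $N^L$ also rejects a constant fraction of $\nu_+^L$, however large $L$ is. It uses hypercontractivity (O'Donnell, 2014, Chapter 10): if $Q$ is a polynomial of degree at most $k$ in independent discrete variables whose atoms all have probability at least $\alpha$, then $\mathbb EQ^4\le(9/\alpha)^k(\mathbb EQ^2)^2$.

**Lemma 2:** Let $\alpha$ be the smallest atom of $\nu_+$, and let $c=\frac14(\alpha/9)^k$. For every $L$, if $\deg q\le k$ and $q\le0$ on $N^L$, then $\Pr_{x\sim\nu_+^L}[q(x)\le0]\ge c$.

**Proof:** Each monomial of $q$ has the same expectation under $\nu_+^L$ as under $\nu_-^L$. Hence $\mathbb Eq\le0$ under $\nu_+^L$. Put $Q=q-\mathbb Eq$. If $Q=0$ almost surely, there is nothing more to prove. Otherwise, Hölder's inequality and hypercontractivity give

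$$(\mathbb E|Q|)^2\ge\frac{(\mathbb EQ^2)^3}{\mathbb EQ^4}\ge4c\,\mathbb EQ^2.$$

Since $\mathbb EQ=0$, Cauchy–Schwarz gives $(\mathbb E|Q|)^2=4(\mathbb E[Q\mathbf 1_{Q<0}])^2\le4\,\mathbb EQ^2\Pr[Q<0]$. Thus $\Pr[Q<0]\ge c$, and $Q<0$ implies $q<0$. □

### 2.3. Label Cover and Folding

The reductions start from two standard problems. In each, a *Yes* input has a labeling $A$ of the vertices by $[L]$ that satisfies all edges. In a *No* input, every labeling satisfies less than a fraction $\zeta$ of the edges.

**Fact 1** (Arora et al., 1998; Raz, 1998; Feige, 1998): For every $\zeta>0$ there are constants $L,\Delta$ such that Yes and No inputs of the following form are NP-hard to distinguish. The input is a bipartite graph $(U,V,E)$ in which each $u\in U$ has degree $\Delta$, with maps $\pi_e:[L]\to[L]$. An edge $e=(u,v)$ is satisfied if $\pi_e(A(v))=A(u)$.

**Fact 2** (Guruswami et al., 2016; see Briët et al., 2015, Theorem 2.1): For every $\zeta>0$ there is a constant $D$, and then for every $\eta>0$ there are constants $L,L'$, such that Yes and No inputs of the following form are NP-hard to distinguish. The input is a regular graph $(V,E)$ with maps $\pi_{e,v}:[L]\to[L']$ for $v\in e$. An edge $e=\{v,v'\}$ is satisfied if $\pi_{e,v}(A(v))=\pi_{e,v'}(A(v'))$. Moreover:

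- every map is at most $D$-to-one;
- for each $v$ and $a\ne a'$, at most a fraction $\eta$ of the edges at $v$ have $\pi_{e,v}(a)=\pi_{e,v}(a')$;
- any fraction $\delta$ of the vertices spans at least a fraction $\delta^2/2$ of the edges.

Edges are built into the feature space by *folding* (Khot & Saket, 2011; Feldman et al., 2012). Give each vertex a block of $L$ coordinates, and write $(\pi w_v)(b)=\sum_{\pi(a)=b}w_v(a)$. Let $W$ be the subspace defined by $w_u=\pi_ew_v$ for all edges in Fact 1, or by $\pi_{e,v}w_v=\pi_{e,v'}w_{v'}$ for all edges in Fact 2.

For $x\in\mathbb R^L$, let $\iota_v(x)$ be the orthogonal projection onto $W$ of the vector with $x$ in block $v$ and zeros elsewhere. This rational linear map is computable in polynomial time. All instances below have the form $\iota_v(x)$. Three properties will be used.

**(F1)** For $w\in W$, $\langle w,\iota_v(x)\rangle=\langle w_v,x\rangle$. On $W$, every affine function equals $\langle w,\cdot\rangle$ plus a constant, for some $w\in W$.

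**(F2)** If $A$ satisfies all edges, the vector whose block $v$ is the indicator of $A(v)$ lies in $W$. It defines a linear score with $s(\iota_v(x))=x_{A(v)}$.

**(F3)** In Fact 1, $\iota_u(y)=\iota_v(y\circ\pi_e)$ for each edge $e=(u,v)$. Indeed, the difference lies in $W$ and is orthogonal to $W$.

## 3. Discussions and Theoretical Analysis

In (Kundakcioglu et al., 2010; Diochnos et al., 2012), training linear MIL classifiers is shown to be NP-hard. Those results give no threshold in terms of the positive ratio and the separation of the scores. In (Saket, 2021), hardness of approximation is proved for label proportions, where a hypothesis must reproduce the number of positive instances in a bag. Here it only needs to find one.

In (Feldman et al., 2012; Bhattacharyya et al., 2018), weakly learning noisy halfspaces is shown to be NP-hard, in the second case even with polynomial hypotheses of any constant degree. These reductions tolerate a few misclassified examples and do not fix the ratio between the margin and the range of the scores. In our problem every bag obeys the promise, $z$ is fixed, and a large enough constant degree always succeeds. The issue is the exact location of the transition.

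The closest result in spirit is (Austrin et al., 2017). Satisfying a CNF formula is easy if some assignment makes half of the literals in each clause true, and NP-hard under any smaller promised fraction. Theorems 1 and 2 give a dichotomy of this kind over the reals, with one threshold for each degree and separation.

The algorithmic side uses known ideas. Sums of kernel powers appear in (Gärtner et al., 2002), and Chebyshev amplification of a margin in (Klivans & Servedio, 2008). The boundary case uses a generic solution of a linear program, as in (Brakensiek & Guruswami, 2021). The main contribution is the matching lower bound.

**Theorem 1:** Fix $k\ge1$. Given a $(\rho,z)$-separated dataset with $\rho\ge\rho_k$, one can compute in polynomial time a polynomial $p$ of degree at most $k$ such that (1) fits the dataset for all weights $\lambda_i\in(0,1]$. If $\rho>\rho_k$, the weights may also be zero.

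**Proof:** Let $p^*=T_k(s)-1$. Then $p^*\le0$ on all instances of negative bags. Since $T_k\ge-1$ on $[-1,\infty)$ and $T_k$ increases on $[1,\infty)$, the average of $p^*$ on a positive bag is at least

$$\rho T_k(z)-(1-\rho)-1=2(\rho/\rho_k-1).$$

Suppose $\rho>\rho_k$. Require $p\le0$ on all instances of negative bags, and average at least $1$ on each positive bag. This linear program in the $O(d^k)$ coefficients of $p$ is satisfied by a multiple of $p^*$. Any solution fits the dataset for all weights.

Suppose $\rho=\rho_k$. Let $\mathcal K$ be the cone defined by the same constraints with $1$ replaced by $0$. It contains $p^*$, which is positive somewhere in each positive bag. For each positive bag $i$, at most $n_i$ linear programs therefore find $p_i\in\mathcal K$ and an instance $x_i$ of the bag with $p_i(x_i)\ge1$.

The value of $p=\sum_it^ip_i$ at each $x_i$ is a nonzero polynomial in $t$ of degree at most $n$. Some $t\in[n^2+1]$ makes all these values nonzero, and this $p$ belongs to $\mathcal K$. On each positive bag it has a nonnegative average and is not identically zero, so its maximum is positive. Hence $f_i>0$ whenever $\lambda_i>0$. □

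**Theorem 2:** Fix $k\ge1$ and $\rho<\rho_k$. There is a constant $m$ such that, among datasets with bags of size at most $m$, it is NP-hard to distinguish the following cases.

- **Yes:** the dataset is $(\rho,z)$-separated.
- **No:** no degree-$k$ classifier fits it, whatever the weights $\lambda_i$.

This remains true if the global term in (1) is replaced by the value of $p$ at the average instance.

The last variant is the kernel form written in (Zhang et al., 2013). The two forms agree at $\lambda_i=1$, so $\rho_k$ is the exact threshold for both.

The proof does not decode labels from the coefficients of $p$. It uses minimax to obtain a distribution on labels, and then uses Lemma 2 to show that this distribution has a large atom.

**Proof:** *Construction.* Take $N,S,\nu_+$ from Lemma 1 and $c$ from Lemma 2. Define two functions from $S$ to $[-1,1]$:

$$g_1(t)=\mathbf 1_{t=z}-\rho,\qquad g_2(t)=\frac{1-t}{1+z}.$$

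Both have positive expectation under $\nu_+$. For $g_2$, this holds because $\nu_+$ has the same mean as $\nu_-$. Let $2\beta$ be the smaller expectation. Apply Fact 1 with $\zeta=c\beta^2$, and then choose $m$ with $2Le^{-m\beta^2/2}<1$.

Call a tuple $x^1,\dots,x^m\in S^L$ *admissible* if

$$\sum_{j=1}^m g_r(x^j_a)\ge0\qquad\text{for all }a\in[L],\ r\in\{1,2\}.$$

In each coordinate of such a tuple, at least $\rho m$ entries equal $z$. Its average $\bar x$ lies in $[-1,1]^L$. For every $v\in V$, create:

- a negative singleton $\{\iota_v(x)\}$ for each $x\in N^L$;
- a positive bag $(\iota_v(x^1),\dots,\iota_v(x^m))$ and a negative singleton $\{\iota_v(\bar x)\}$ for each admissible tuple.

The number of bags per vertex is constant. By (F2), a Yes input gives a $(\rho,z)$-separated dataset.

Now suppose that a classifier with polynomial $p$ fits the dataset, under either form of the global term. The singletons force $p\le0$ at all negative instances, including the average of each positive bag. Consequently every positive bag has an instance where $p>0$. We show that the input is not a No input. For each vertex $v\in U\cup V$, let

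$$Z_v=\{x\in S^L:p(\iota_v(x))\le0\}.$$

This set contains $N^L$, by construction on $V$ and by (F3) on $U$.

*Distributions on $V$.* Fix $v\in V$. Suppose some distribution on $Z_v$ had $\mathbb Eg_r(x_a)\ge\beta$ for all $(a,r)$. By Hoeffding's inequality, $m$ independent samples from it would fail to be admissible with probability at most $2Le^{-m\beta^2/2}<1$. Some positive bag would then have $p\le0$ at all its instances, which is impossible. By the minimax theorem, there is a distribution $\sigma_v$ on $[L]\times\{1,2\}$ such that

$$\sum_{a,r}\sigma_v(a,r)\,g_r(x_a)<\beta\qquad\text{for all }x\in Z_v. \tag{3}$$

*Distributions on $U$.* Fix $u\in U$. Choose a uniform edge $e=(u,v)$, draw $(a,r)$ from $\sigma_v$, and let $\sigma_u$ be the law of $(\pi_e(a),r)$. If $y\in Z_u$, then $y\circ\pi_e\in Z_v$ for every such edge, by (F3). Averaging (3) over these edges gives

$$H(y):=\sum_{b,r}\sigma_u(b,r)\,g_r(y_b)<\beta\qquad\text{for all }y\in Z_u. \tag{4}$$

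Write $\sigma_u(b)=\sigma_u(b,1)+\sigma_u(b,2)$, and draw $y\sim\nu_+^L$. Then $\mathbb EH\ge2\beta$. Also, $H$ is a sum of independent terms, the $b$-th being at most $\sigma_u(b)$ in absolute value. Hence $\operatorname{Var}H\le\sum_b\sigma_u(b)^2\le\max_b\sigma_u(b)$. Lemma 2, Eq. (4) and Chebyshev's inequality yield

$$c\le\Pr[y\in Z_u]\le\Pr[H<\beta]\le\frac{\max_b\sigma_u(b)}{\beta^2}.$$

*Labeling.* Give $u$ a label $b$ that maximizes $\sigma_u(b)$. Give $v$ the first component of a sample from $\sigma_v$. By the definition of $\sigma_u$, the expected fraction of satisfied edges at $u$ is $\sigma_u(b)\ge c\beta^2=\zeta$. Some labeling therefore satisfies at least a fraction $\zeta$ of all edges. □

For linear classifiers, the loss below the threshold is much greater than the loss of an exact fit.

**Theorem 3:** Fix $\rho<\rho_1$ and $\varepsilon\in(0,1/2)$. There is a constant $m$ such that, among balanced datasets with bags of size $m$, it is NP-hard to distinguish the following cases.

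- **Yes:** the dataset is $(\rho,z)$-separated, and for every $\lambda\in(0,1]$ a linear classifier with common weight $\lambda$ fits it.
- **No:** every linear classifier with $\min_i\lambda_i\ge\varepsilon\max_i\lambda_i$ has accuracy at most $1/2+\varepsilon$.

The condition on the weights includes the global SVM ($\lambda_i=0$) and MISVM ($\lambda_i=1$). It also includes the prediction rule of MILEAGE for any fixed hyperparameter $\mu$ and small enough $\varepsilon$, since that rule has $\lambda_i\ge1/(1+e^\mu)$.

**Proof:** Write $\rho=h/m_0$ with integers $h,m_0$, and put

$$\kappa=\rho z-(1-\rho)\in(-1,1),\qquad C=\frac{m_0z^2}{\varepsilon^2(1-|\kappa|)^2}.$$

Apply Fact 1 with $\zeta=\varepsilon/C$. Consider all $L\times m_0$ arrays in which each row has $h$ entries equal to $z$ and all others equal to $-1$. For each $u\in U$ and each array, create a pair of bags:

- The positive bag contains $\iota_u(x^j)$ for the columns $x^j$ of the array.
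- The negative bag contains $\iota_v(x)$ for all edges $(u,v)$ and all $x\in\{-1,1\}^L$, with multiplicity proportional to $\prod_a(1+\kappa x_a)$.

Replicate instances uniformly to reach a common constant size $m$. By (F3), both bags have average $\iota_u(\kappa\mathbf 1)$.

For a Yes input, the score in (F2) shows that the dataset is $(\rho,z)$-separated. It has mean $\kappa$ on all bags, maximum $z$ on positive bags, and maximum $1$ on negative bags. So $p=s-\kappa-\lambda(1-\kappa)$ fits with common weight $\lambda$.

For a No input, take a linear classifier with vector $w\in W$ as in (F1). Let $R_u=\max_{(u,v)\in E}\|w_v\|_1$, so that $\|w_u\|_1\le R_u$. In a pair of bags at $u$, the maximum score exceeds the average score by

$$D_+=\max_j\langle w_u,x^j-\kappa\mathbf 1\rangle,\qquad D_-=\max_{(u,v)\in E}\big(\|w_v\|_1-\kappa\langle w_v,\mathbf 1\rangle\big)\ge(1-|\kappa|)R_u.$$

The two averages are equal. If both bags are labeled correctly, their weights must satisfy $\lambda_+D_+>\lambda_-D_-$. This forces $\lambda_+>0$ and $D_+>\varepsilon(1-|\kappa|)R_u$, which is impossible if $w_u=0$.

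If $w_u\ne0$, choose the array uniformly. The entries of any one column are independent, with mean $\kappa$ and variance at most $z^2$. By Chebyshev's inequality and a union bound, the fraction of pairs at $u$ with both bags correct is at most

$$C\,\frac{\|w_u\|_2^2}{R_u^2}\le C\,\frac{\|w_u\|_\infty}{R_u}.$$

Label $u$ by a coordinate maximizing $|w_u(b)|$. Label $v$ randomly with probabilities proportional to $|w_v(a)|$, or arbitrarily if $w_v=0$. Since $w_u=\pi_ew_v$, each edge at $u$ is satisfied with probability at least $\|w_u\|_\infty/R_u$, read as zero when $w_u=0$. The average of this ratio over $u$ is therefore less than $\zeta$. At most a fraction $C\zeta=\varepsilon$ of the pairs have both bags correct, so the accuracy is at most $(1+\varepsilon)/2$. □

The bag size in Theorem 3 depends on $\varepsilon$. The next theorem shows that this is necessary when $\rho>\rho_2$, unless NP = RP. For a common weight, it is unnecessary when $\rho<\rho_2$.

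**Theorem 4:**

(a) Let $\rho>\rho_2$. For every $m$ there are $\delta>0$ and a randomized polynomial-time algorithm with the following guarantee. On any balanced $(\rho,z)$-separated dataset with bags of size at most $m$, it returns a linear classifier with $\lambda_i=1$ and expected accuracy at least $1/2+\delta$.

(b) Let $\rho<\rho_2$. For every $m$ that is large enough in terms of $\rho$ and $z$, and for every $\varepsilon>0$, it is NP-hard to distinguish the following cases among balanced datasets with bags of size $m$.

- **Yes:** the dataset is $(\rho,z)$-separated.
- **No:** every linear classifier whose weight $\lambda_i$ depends only on the number of instances with $p>0$ in bag $i$ has accuracy at most $1/2+\varepsilon$.

Part (b) covers every common weight and the MILEAGE prediction rule. Its decoding step follows (Guruswami et al., 2016; Briët et al., 2015). Part (a) uses Gaussian rounding at a high threshold, as in (Karger et al., 1998).

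**Proof:** (a) Write $\tilde x=(x,1)$ and $s(x)=\langle w^*,\tilde x\rangle$. Fix a rational $\omega\in(1,\rho z^2)$. We seek $M\succeq0$ such that $\tilde x^TM\tilde x$ is at most $1$ on all instances of negative bags and averages at least $\omega$ on each positive bag.

Once the positive instances are specified, the conditions on $w^*$ are linear, so some valid $w^*$ has polynomial bit length. Fix $\theta\in(\omega/(\rho z^2),1)$. For a suitable $\xi=2^{-\mathrm{poly}}$, the matrix $\theta w^*w^{*T}+\xi I$ has norm at most $2^{\mathrm{poly}}$ and is the center of a feasible ball of radius $2^{-\mathrm{poly}}$. The ellipsoid method therefore finds a feasible $M$ in polynomial time.

Draw $g\sim\mathcal N(0,M)$ and set $p(x)=\langle g,\tilde x\rangle-t$ with $t>0$. Let $\Psi$ be the standard Gaussian upper tail. A negative bag is mislabeled with probability at most $m\Psi(t)$. A positive bag has an instance whose score has variance at least $\omega$, so it is labeled correctly with probability at least $\Psi(t/\sqrt\omega)$. The expected accuracy is at least

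$$\tfrac12+\tfrac12\big(\Psi(t/\sqrt\omega)-m\Psi(t)\big).$$

Since $\omega>1$, the bracket is positive for a large constant $t$. By continuity it stays positive when $g$ is sampled to polynomially many bits.

(b) *Two distributions on $\mathbb R^m$.* For large $m$ there is an integer random variable $K\in[\rho m,m]$ with rational probabilities, mean $m\rho_2$ and variance $m\rho_2(1-\rho_2)$. To obtain it, mix two laws with that mean. One is supported on two adjacent integers and has variance at most $1/4$. The other is supported on $\{\lceil\rho m\rceil,m\}$ and has variance of order $m^2$.

Let $P_+$ be the law of $z$ times the indicator vector of a uniform $K$-element subset of $[m]$. Its coordinates are uncorrelated, because $\mathbb EK(K-1)=m(m-1)\rho_2^2$. Let $P_-$ be the law of $m$ independent signs of mean $1/z$. Both laws have mean $z^{-1}\mathbf 1$ and covariance $(1-z^{-2})I$.

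*Construction.* Take an input of Fact 2, with parameters chosen below. To generate a bag with label $\pm$, choose a uniform $v\in V$, draw an $L\times m$ array with independent rows $X_a\sim P_\pm$, and apply $\iota_v$ to its columns. List all outcomes with their multiplicities to obtain a balanced dataset of polynomial size. By (F2), it is $(\rho,z)$-separated for a Yes input.

*Blocks without a large coordinate.* Take a classifier of the stated kind, with vector $w\in W$. Up to the bias, its vector of scores on a bag at $v$ is $\sum_aw_v(a)X_a$. Partition the score space $\mathbb R^m$ into $2^m$ convex cells according to which scores are positive. On each cell the weight is constant and (1) is a convex function. The rejection region is therefore a disjoint union of $2^m$ convex sets.

We use the following bound of Bentkus (2005). If independent centered vectors $Y_a\in\mathbb R^m$ have covariances summing to $I$, then on every convex set the law of $\sum_aY_a$ differs from the standard Gaussian law by $O(m^{1/4}\sum_a\mathbb E\|Y_a\|^3)$.

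It follows that if $\|w_v\|_\infty\le\tau\|w_v\|_2$, the rejection probabilities of the two classes at $v$ differ by at most $C'\tau$, where $C'$ depends only on $m$ and $z$. Set $\tau=\varepsilon/C'$, so that the accuracy at such a vertex is at most $(1+\varepsilon)/2$. Call the other vertices *peaked*. If the overall accuracy exceeds $1/2+\varepsilon$, more than a fraction $\varepsilon$ of the vertices are peaked.

*Labeling.* Choose $\zeta=\varepsilon^2\tau^4/64$, which determines $D$. Then choose $\eta$ with $\eta(16D^2/\tau^2)^2\le\varepsilon^2/4$. For a peaked vertex $v$, put $h_v=\|w_v\|_\infty$ and

$$J_v=\{a:|w_v(a)|\ge h_v/2\},\qquad J'_v=\{a:|w_v(a)|\ge h_v/(4D)\}.$$

These sets have sizes at most $4/\tau^2$ and $16D^2/\tau^2$. At least a fraction $\varepsilon^2/2$ of the edges join two peaked vertices. By the choice of $\eta$, at least a fraction $\varepsilon^2/4$ of all edges also have $\pi_{e,v}$ injective on $J'_v$ at both ends.

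For such an edge, let $y=\pi_{e,v}w_v=\pi_{e,v'}w_{v'}$. Each $y_b$ is a sum of at most one entry indexed by $J'_v$ and other entries of total magnitude at most $h_v/4$. Hence $\|y\|_\infty\ge3h_v/4$, and any $b$ attaining $\|y\|_\infty$ has a preimage in $J_v$. By symmetry, the same $b$ has a preimage in $J_{v'}$. Independent uniform labels from the sets $J_v$ satisfy this edge with probability at least $\tau^4/16$. Some labeling thus satisfies at least a fraction $\zeta$ of the edges, so the input is not a No input. □

## 4. Synthetic Examples

Take $z=2$. The thresholds for degrees one to four are $2/3$, $1/4$, $2/27$ and $1/49$.

The first two boundary cases are visible in one dimension. The positive bag $(2,2,-1)$ and the negative bag $(1,1,1)$ have the same mean, so no linear global classifier separates them. The positive bag $(2,0,0,0)$ and the negative bag $(1,1,1,-1)$ share two moments, so no quadratic global classifier separates them. With any positive weight on the local score, the polynomials $x-1$ and $x^2-1$ fit the respective datasets.

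Table 1 collects the worst-case results for linear classifiers.

| Positive ratio | Global score alone | With the local score |
|---|---|---|
| $\rho>2/3$ | exact fit in polynomial time | exact fit in polynomial time |
| $\rho=2/3$ | may be limited to accuracy $1/2$ | exact fit in polynomial time |
| $1/4<\rho<2/3$ | may be limited to accuracy $1/2$ | exact fit is NP-hard; an advantage depending on the bag size is attainable |
| $\rho<1/4$ | may be limited to accuracy $1/2$ | every constant advantage is NP-hard at one fixed bag size |

*Table 1. Linear classifiers with a common weight, on balanced $(\rho,2)$-separated datasets.*

## 5. Conclusions

This paper locates the worst-case limit of combining local scores with bag averages. Unless P = NP, for $\rho<1$ the smallest degree at which all $(\rho,z)$-separated datasets can be fitted in polynomial time is

$$\left\lceil\frac{\operatorname{arccosh}(2/\rho-1)}{\operatorname{arccosh}z}\right\rceil,$$

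although a linear classifier that fits always exists. Away from the boundary values $\rho=\rho_k$, the global representation attains this degree by itself. For linear classifiers on bags of bounded size, the local representation gives an efficient advantage over chance throughout $1/z^2<\rho<2/(1+z)$.

Three questions remain open: (1) whether Theorem 3 extends to degrees $k\ge2$, where only exact fitting is shown here to be hard; (2) which part of Theorem 4 holds at $\rho=\rho_2$; (3) whether combining a constant number of degree-$k$ classifiers changes the threshold $\rho_k$.
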